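# Minimax Inference of Coupling Variances in Noisy Random Recurrent Networks: Degenerate Populations and Finite-Size Fluctuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the block variances of the Gaussian couplings of a recurrent network can be inferred from one recording of all $N$ units over a time $T\ge1$. We assume a bounded increasing transfer function, known confining potentials, positive noise, and variances in a fixed compact interval that excludes zero. If two populations have the same size, single-unit dynamics and initial law, every estimator has worst-case error at least of order $1/\min(T,N)$. We construct an estimator that attains this order for any number of populations and at arbitrarily strong coupling. Connectivities with identical mean-field statistics can therefore be resolved in a recording time that does not grow with the network.

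*Introduction.–* Mean-field theory maps the coupling statistics of a random recurrent network to the statistics of its activity [1–3]. Van Meegen, Kühn and Helias [4] inverted this map. They interpreted the large deviations rate function as a log-likelihood and inferred the coupling variances $g_{\alpha\beta}^2$ between populations from power spectra.

Their method has a limit, which they point out. If the output spectra of the populations agree, the inference equation fixes only the row sums $\sum_\beta g_{\alpha\beta}^2$. In one of their examples, two populations that interact only with each other are inferred to be almost unconnected. In another, the correct answer is found, which they attribute to a finite-size effect. This leaves open whether the missing information is in the data, and how much data would reveal it.

We answer both questions for noisy networks with positive block variances. The information is present, and the optimal worst-case error is of order $1/\min(T,N)$. Enlarging the network at fixed $T$ does not make this error vanish. Lengthening the recording reduces it as $1/T$, faster than the familiar $T^{-1/2}$, until $T$ reaches $N$. The proofs use no mean-field limit, stationarity or mixing, so they include strongly coupled and multistable networks.

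To our knowledge, neither bound was known. For particle systems without disorder, likelihood theory gives the rate $N^{-1/2}$ for parameters that the mean-field limit identifies [5]. Its recent multi-species version also characterizes the directions that this limit does not identify [6]. For interactions on random graphs, the edge density can be estimated with error bounds that vanish when $T\gg\sqrt N$ in the stationary regime [7,8], and Ref. [8] leaves optimality open. Closest to our rate are results on the squared norm of a regression vector of dimension $N$, which can be estimated from $T\le N$ samples with error of order $\sqrt N/T$ [9,10]. Averaging over $N$ rows suggests $1/T$. Those results, however, concern independent samples with known covariance, whereas here the unknown couplings generate the regressors.

We begin with the model and its exact likelihood. The lower bound follows, and then the estimator. All proofs are in the appendices.

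*Model.–* The $N$ units form $p$ known populations of sizes $N_\alpha$. Unit $i$ of population $\alpha$ obeys

$$\tau_\alpha\,dx_i=\Big[-U_\alpha'(x_i)+\sum_{j=1}^N J_{ij}\,\phi(x_j)\Big]dt+\sqrt{2D_\alpha}\,dW_i. \tag{1}$$

The $W_i$ are independent Brownian motions. The $J_{ij}$ are centered Gaussians, independent of each other and of $W$, with variance $g_{\alpha\beta}^2/N_\beta$ for $j$ in population $\beta$. We assume throughout:

1. $\phi$ is $C^1$ with $|\phi|\le1$, and $\phi'$ is bounded and strictly positive.
2. $U_\alpha$ is $C^2$ with $U_\alpha''$ bounded and $\liminf_{|x|\to\infty}U_\alpha'(x)/x>0$. Also $\tau_\alpha,D_\alpha>0$.
3. The $x_i(0)$ are independent of each other and of $J,W$, with a fixed sub-Gaussian law in each population.
4. $N_\alpha\ge\gamma N$ and $g_-\le g_{\alpha\beta}\le g_+$, for fixed $\gamma>0$ and $0<g_-<g_+<\infty$.

These conditions admit $\phi=\tanh$, the error function, and the potentials $\frac12x^2+s\ln\cosh x$ of Ref. [4], including the bistable ones.

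The data are one path $(x_t)_{0\le t\le T}$ of one network. The couplings are hidden, and the only unknown parameter is the matrix $\mathbf g^2=(g_{\alpha\beta}^2)$. Expectations include the average over $J$. Constants $c,C>0$ depend only on $p,\gamma,g_\pm,\phi,U_\alpha,\tau_\alpha,D_\alpha$ and the initial laws.

*Likelihood.–* Fix a receiving population $\alpha$ and let $n=N_\alpha$. From the data we form $u_t=\phi(x_t)/\sqrt N\in\mathbb R^N$ and the $n$ integrated inputs

$$Y_i(t)=(2D_\alpha)^{-1/2}\Big[\tau_\alpha\big(x_i(t)-x_i(0)\big)+\int_0^tU_\alpha'(x_i)\,ds\Big].$$

We rescale row $\alpha$ of $\mathbf g^2$ to $\theta_\beta=Ng_{\alpha\beta}^2/(2D_\alpha N_\beta)$. Then $\theta$ lies in a box $\Theta\subset[c,C]^p$. For $v\in\mathbb R^p$, let $[v]$ be the diagonal $N\times N$ matrix with entry $v_\beta$ on population $\beta$. Define

$$A=\int_0^tuu^{\mathsf T}ds,\qquad F=\int_0^tdY\,u^{\mathsf T},\qquad R_\theta=(I+A[\theta])^{-1},$$

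$$K_\theta=R_\theta A,\qquad r_\theta=R_\theta u,\qquad Z_\theta=FR_\theta^{\mathsf T},\qquad h_\theta=F[\theta]\,r_\theta. \tag{2}$$

All of these depend on $t$. We omit the subscript when $\theta$ is the true value $\theta_0$.

The log-likelihood is a sum over receiving populations of terms (Appendix A1)

$$\ell_t(\theta)=-\frac n2\ln\det(I+A[\theta])+\frac12\operatorname{tr}\big(F[\theta]R_\theta F^{\mathsf T}\big). \tag{3}$$

This Gaussian average goes back to Ben Arous and Guionnet [11]. It is the coupling-dependent part of the log-likelihood in Ref. [4], before stationarity is assumed, and it is exact at finite $N$. Its curvature is governed by the quadratic form

$$G_t(v)=n\operatorname{tr}\big([v]K[v]K\big), \tag{4}$$

which we also regard as a $p\times p$ matrix.

*Lower Bound.–* Call populations 1 and 2 *twins* if they have the same size $n$, the same $\tau,U,D$, and the same initial law. Let $\mathbb P_\epsilon$ be the law of the data when

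$$g_{11}^2=g_{22}^2=g^2(1+\epsilon),\qquad g_{12}^2=g_{21}^2=g^2(1-\epsilon),$$

and all other entries equal $g^2$. The row sums do not depend on $\epsilon$, so this is a degenerate family in the sense of Ref. [4].

**Theorem 1.** *Assume 1–3 and let populations 1 and 2 be twins. For all $N$, $T$, $g>0$ and $0\le\epsilon<1$,*

$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\epsilon)\le\frac{\epsilon^2}{1-\epsilon}\,\min\Big(\frac{g^2T}{D},\,2n\Big)^2. \tag{5}$$

*Consequently, for $T\ge1$ every estimator satisfies*

$$\sup_{\mathbf g}\ \mathbb E\,|\hat{\mathbf g}^2-\mathbf g^2|^2\ge\frac{c}{\min(T,N)^2},$$

*where the supremum runs over the parameters allowed by assumption 4.*

The proof (Appendix B) rests on the exchangeability of the $2n$ twin units under $\mathbb P_0$.

A heuristic count explains the factor $T^2$. The empirical correlation functions of the twins differ by about $N^{-1/2}$ at each of about $T^2$ pairs of times. A change of $\epsilon$ feeds this difference into the input covariance of about $N$ units. The total information is thus $N\cdot T^2/N$.

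*Parameter Inference.–* The information allowed by Eq. (5) can be extracted, uniformly in the true parameters.

**Theorem 2.** *Under assumptions 1–4 there is an estimator such that, for all $N$ and all $T\ge1$,*

$$\sup_{\mathbf g}\ \mathbb E\,|\hat{\mathbf g}^2-\mathbf g^2|^2\le\frac{C}{\min(T,N)^2}. \tag{6}$$

*If the network contains twins, the minimax root-mean-square error is therefore of exact order $1/\min(T,N)$.*

It suffices to treat $T_0\le T\le c_0N$, with $T_0$ large and $c_0$ small. Longer recordings are truncated at $c_0N$. If $\min(T,c_0N)<T_0$, any fixed admissible guess satisfies Eq. (6).

Let $\hat\theta_t$ be a measurably chosen maximizer of $\ell_t$ on $\Theta$. We show that the noise alone makes $G_T(v)\ge cT^2|v|^2$ with high probability, and that $\hat\theta_T$ has mean squared error at most $CT^{-2}\ln N$ (Appendices C and D1). Such logarithms are typical when regressors depend on past noise [12]. To remove this one, we correct $\hat\theta$ by an average of instantaneous least-squares steps. The construction adapts Le Cam's one-step method and the batchwise least squares of Ref. [13].

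Divide $(T/2,T]$ into windows with left endpoints $s_k=T/2+k\delta$. For $t$ in window $k$, put $\vartheta=\hat\theta_{s_k}$ and define the $n\times p$ matrix $X_t$ by $X_tv=Z_\vartheta[v]r_\vartheta$. Let $G_t^*$ be the form (4) with $K$ evaluated at the center of $\Theta$, so that it is observable. Let $\mathcal A$ be the set of times at which

$$X_t^{\mathsf T}X_t\succeq c_2TI\qquad\text{and}\qquad G_t^*\preceq N^{1/8}G_{s_k}^*. \tag{7}$$

The constants $\delta$ and $c_2$ are fixed in the proof. The estimator is the projection onto $\Theta$ of

$$\tilde\theta=\frac1{|\mathcal A|}\int_{\mathcal A}\Big[\vartheta\,dt+(X_t^{\mathsf T}X_t)^{-1}X_t^{\mathsf T}\,(dY-h_\vartheta\,dt)\Big], \tag{8}$$

or the center of $\Theta$ if $|\mathcal A|=0$. Applied to each row of $\mathbf g^2$, it satisfies Eq. (6) (Appendix D2).

*Discussion.–* Under assumptions 1–4, the degeneracy found in Ref. [4] is lifted by finite-size fluctuations. Each fluctuation shrinks as $N$ grows, but more units respond to it, and the two effects balance. In a network with twins, a small worst-case error $\varepsilon$ requires both $T$ and $N$ to be at least of order $1/\varepsilon$, and this suffices. The recording can be far shorter than the number of inputs to a single unit.

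The assumptions leave several cases open. The degenerate simulations of Ref. [4] have zero noise and some zero blocks, and our theorems do not cover these boundary cases. Theorem 2 also requires all units to be observed, from an initial state independent of the couplings. Finally, the count after Theorem 1 suggests that power spectra, which retain about $T$ of the $T^2$ fluctuations, cannot beat the error $T^{-1/2}$ on the degenerate family. We have not proved this.

## Appendices

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the order of positive semidefinite matrices. The filtration of the data is $\mathcal F_t$.

### A. Likelihood

#### 1. Exact Likelihood and Innovations

Here, we derive Eq. (3) and the evolution of the quantities in Eq. (2). Equation (1) reads $dY=\mathcal Ju\,dt+dW$, where $\mathcal J$ consists of the rows of $\sqrt{N/(2D_\alpha)}\,J$ in population $\alpha$. These rows are independent with law $\mathcal N(0,[\theta])$.

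Given $J$, the drift $\mathcal Ju$ is bounded. By Girsanov's theorem, the density of the data relative to the uncoupled network is the product over populations of

$$\exp\Big(\operatorname{tr}\mathcal JF^{\mathsf T}-\tfrac12\operatorname{tr}\mathcal JA\mathcal J^{\mathsf T}\Big).$$

Put $V_\theta=([\theta]^{-1}+A)^{-1}=[\theta]R_\theta=R_\theta^{\mathsf T}[\theta]$. Integration over $\mathcal J$ gives Eq. (3) and $\mathbb E[\mathcal J\,|\,\mathcal F_t]=FV$. Hence $h=\mathbb E[\mathcal Ju\,|\,\mathcal F_t]$. By Lévy's characterization, the innovation $\hat W=Y-\int h\,ds$ is an $n$-dimensional $\mathcal F_t$-Brownian motion.

Differentiation gives $\dot R_\theta=-r_\theta r_\theta^{\mathsf T}[\theta]$. Since $R_\theta=I-K_\theta[\theta]$, we obtain

$$\dot K_\theta=r_\theta r_\theta^{\mathsf T},\qquad dZ=d\hat W\,r^{\mathsf T}. \tag{A1}$$

We will also use the representations

$$K_\theta=A^{1/2}(I+A^{1/2}[\theta]A^{1/2})^{-1}A^{1/2},\qquad R_\theta=[\theta]^{-1/2}(I+[\theta]^{1/2}A[\theta]^{1/2})^{-1}[\theta]^{1/2}. \tag{A2}$$

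They imply, for $\theta,\theta'\in\Theta$,

$$0\preceq K_\theta\preceq A,\qquad K_\theta\preceq[\theta]^{-1},\qquad K_\theta\preceq CK_{\theta'},\qquad\|R_\theta\|\le C. \tag{A3}$$

As $|\phi|\le1$, for $t\le T$ we have

$$(K_\theta)_{jj}\le T/N,\qquad\operatorname{tr}K_\theta\le T,\qquad|r_\theta|\le C,\qquad G_t(v)\le CNT|v|^2.$$

Replacing either $K$ in Eq. (4) by some $K_\theta$ changes $G_t(v)$ by at most a constant factor. Finally, Eq. (A1) shows that

$$M=Z^{\mathsf T}Z-nK$$

is a martingale with mean zero.

#### 2. Change of Parameters

Here, we compare an arbitrary $\theta$ with $\theta_0$. Put $B=[\theta-\theta_0]$ and $\Xi=K^{1/2}BK^{1/2}$. By Eq. (A3), $cI\preceq I+\Xi\preceq CI$.

The factorization $I+A[\theta]=(I+A[\theta_0])(I+KB)$ gives

$$R_\theta=(I+KB)^{-1}R=(I-K_\theta B)R,\qquad K_\theta=K^{1/2}(I+\Xi)^{-1}K^{1/2}. \tag{A4}$$

Moreover, $V_\theta-V=V([\theta_0]^{-1}-[\theta]^{-1})V_\theta=R^{\mathsf T}BR_\theta$. It follows that

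$$Z_\theta=Z(I-BK_\theta),\qquad h_\theta-h=ZBr_\theta=Z_\theta Br_\theta+ZBK_\theta Br_\theta. \tag{A5}$$

Inserting the same identities in Eq. (3) yields

$$2\big(\ell_t(\theta)-\ell_t(\theta_0)\big)=\operatorname{tr}(MB)+n\big[\operatorname{tr}\Xi-\ln\det(I+\Xi)\big]-\operatorname{tr}(Z^{\mathsf T}ZBK_\theta B). \tag{A6}$$

The identities (A4)–(A6) hold for all positive $\theta,\theta_0$.

### B. Lower Bound

Here, we prove Theorem 1. Under $\mathbb P_0$ the twins share the same $\theta_0$, and hence the same $K$. The first two components of $\theta_0$ equal $\theta_*=Ng^2/(2Dn)$.

Let $\sigma_j$ be $1$ on population 1, $-1$ on population 2, and $0$ elsewhere. Passing to $\mathbb P_\epsilon$ changes only the two log-likelihood terms of the twins, with $B=\pm\epsilon\theta_*\operatorname{diag}\sigma$.

In Eq. (A6), the first term has mean zero and the second is nonnegative. Since $[\theta]\succeq(1-\epsilon)[\theta_0]$, Eq. (A2) gives $K_\theta\preceq K/(1-\epsilon)$. Let $\Gamma$ be the sum of the matrices $Z^{\mathsf T}Z$ of the two twins at time $T$. Then

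$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\epsilon)\le\frac{\epsilon^2\theta_*^2}{2(1-\epsilon)}\sum_{j,k}\sigma_j\sigma_k\,\Omega_{jk},\qquad\Omega_{jk}=\mathbb E_0[\Gamma_{jk}K_{jk}],$$

where $j,k$ run over the $m=2n$ twin units.

The matrix $\Omega$ is positive semidefinite by the Schur product theorem. A permutation of the $m$ units preserves $\mathbb P_0$ and permutes the indices of $\Gamma$ and $K$. Thus $\Omega$ commutes with all permutations. It therefore has a single eigenvalue on the $(m-1)$-dimensional space of vectors with zero sum, and this eigenvalue is at most $\operatorname{tr}\Omega/(m-1)$. The vector $\sigma$ lies in that space, so

$$\sigma^{\mathsf T}\Omega\sigma\le\frac m{m-1}\operatorname{tr}\Omega\le2\operatorname{tr}\Omega.$$

We have $K_{jj}\le k_*:=\min(T/N,1/\theta_*)$ surely, and $\mathbb E_0\Gamma_{jj}=m\,\mathbb E_0K_{jj}$. Hence $\operatorname{tr}\Omega\le m^2k_*^2$. Since $m\theta_*k_*=\min(g^2T/D,2n)$, Eq. (5) follows.

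Now take $g^2=(g_-^2+g_+^2)/2$ and $\epsilon=c/\min(T,N)$. For small $c$, both parameter matrices are admissible and the divergence is at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. The two values of $g_{11}^2$ differ by $g^2\epsilon$. Under at least one of the two laws, any estimator therefore errs by at least $g^2\epsilon/2$ with probability at least $1/4$. ∎

### C. Information in a Single Recording

From now on $T_0\le T\le c_0N$, with $T_0\ge10$ and $c_0\le1$. We use the following consequence of Fubini's theorem and Markov's inequality, which we call *time averaging*. If a property holds at each fixed time of a given set with probability at least $1-q$, then with probability at least $1-2q$ it holds on at least half of that set.

#### 1. A Priori Bounds

Here, we bound the activity and its increments.

**Lemma 1.** *For $0<\rho\le1$, the following hold with probability at least $1-C(T/\rho)e^{-cN}$, with constants independent of $\rho$:*

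$$\|J\|\le C,\qquad\sup_{t\le T}|x_t|\le C\sqrt N,\qquad\sup_{t\le T}|u_t-u_{\rho\lfloor t/\rho\rfloor}|^2\le C\rho.$$

*Proof.* Standard sub-Gaussian tail bounds give, with the stated probability, $\|J\|\le C$ and $|x_0|\le C\sqrt N$. They also bound the oscillation of $W$ by $C\sqrt{N\rho}$ on each interval $[k\rho,(k+1)\rho]$ meeting $[0,T]$, and by $C\sqrt N$ on each such interval $[k,k+1]$.

Write Eq. (1) as $dx=f(x)dt+\Sigma\,dW$, with $\Sigma$ diagonal and $cI\preceq\Sigma\preceq CI$. When $\|J\|\le C$,

$$\|\nabla f\|\le C,\qquad|f(0)|\le C\sqrt N,\qquad x\cdot f(x)\le-c|x|^2+CN. \tag{C1}$$

Let $y_t=\int_0^te^{-(t-s)}\Sigma\,dW_s$. Integration by parts on unit intervals gives $|y_t|\le C\sqrt N$. The difference $z=x-y$ solves $\dot z=f(z+y)+y$, so $z\cdot\dot z\le-c|z|^2+CN$. This bounds $|x_t|$, and hence $|f(x_t)|$, by $C\sqrt N$. The increment bound follows from Eq. (1) and the Lipschitz property of $\phi$. ∎

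#### 2. Concentration of the Gram Matrix

Here, we show that $Z^{\mathsf T}Z$ is close to $nK$, although $K$ depends on the noise that drives $Z$. The Gaussian perturbation argument is adapted from PAC-Bayesian bounds for Gram matrices of independent samples [14].

**Lemma 2.** *Let $0<\eta\le1/2$. If $c_0$ is small enough, then with probability at least $1-Ce^{-cN}$,*

$$-\eta\,(nK+TI)\preceq M\preceq\eta\,(nK+TI)\qquad\text{for all }t\le T. \tag{C2}$$

*Here $c_0,c,C$ may depend on $\eta$.*

*Proof.* Fix $w\in\mathbb R^N$. By Eq. (A1), $Zw$ is an $n$-dimensional Brownian motion evaluated at the clock $w^{\mathsf T}Kw$. Call $w$ *bad* if $|w^{\mathsf T}Mw|>\eta n/2$ at some time $t\le T$ at which $w^{\mathsf T}Kw\le9$. Doob's inequality and the moment generating function of the chi-square law give $\mathbb P(w\text{ is bad})\le e^{-2\kappa n}$ for some $\kappa=\kappa(\eta)>0$ and large $n$. Bounded $n$ can be absorbed in $C$.

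Put $d=\kappa n/10$, $\lambda=T/n$ and $\pi=\mathcal N(0,I/(\lambda d))$. By Markov's inequality, with probability at least $1-e^{-\kappa n}$,

$$\pi(\text{bad vectors})\le e^{-\kappa n}. \tag{C3}$$

Next we bound $\Lambda=\ln\det(I+K/\lambda)$. Split $u_t$ into its value at the preceding multiple of $\rho$ and a remainder. On the event of Lemma 1 this gives $K\preceq A_T\preceq2A'+2A''$, where $A',A''\succeq0$ and

$$\operatorname{rank}A'\le2T/\rho,\qquad\operatorname{tr}A'\le T,\qquad\operatorname{tr}A''\le CT\rho.$$

Using $\ln(1+y)\le\sqrt y$ and the Cauchy–Schwarz inequality,

$$\Lambda\le\ln\det(I+2A'/\lambda)+2\operatorname{tr}A''/\lambda\le2\sqrt{nT/\rho}+Cn\rho.$$

Choosing first $\rho$ and then $c_0$ small ensures $\Lambda\le d$ for all $t\le T$.

Fix a realization satisfying this bound and Eq. (C3). Fix a time $t\le T$ and a vector $w$ with $w^{\mathsf T}(K+\lambda I)w=1$. Draw an auxiliary vector $\xi\sim\mathcal N(0,(K+\lambda I)^{-1}/d)$. If $\nu$ is the law of $\xi$, $w+\xi$ or $w-\xi$, then

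$$\mathrm{KL}(\nu\|\pi)\le\tfrac12\big(\lambda d|w|^2+\Lambda\big)\le d.$$

For every measurable set $S$, one has $\nu(S)\ln(1/\pi(S))\le\mathrm{KL}(\nu\|\pi)+\ln2$. For large $n$, each of the three vectors is therefore bad with probability at most $1/5$.

Since $y/(1+y)\le\ln(1+y)$, the mean of $\xi^{\mathsf T}K\xi$ is at most $\Lambda/d\le1$. Thus $\xi^{\mathsf T}K\xi\le4$ with probability at least $3/4$. Some $\xi$ consequently has this property while none of the three vectors is bad. All three clocks are then at most $9$. The identity

$$2w^{\mathsf T}Mw=(w+\xi)^{\mathsf T}M(w+\xi)+(w-\xi)^{\mathsf T}M(w-\xi)-2\xi^{\mathsf T}M\xi$$

gives $|w^{\mathsf T}Mw|\le\eta n$, which is Eq. (C2). ∎

#### 3. Excitation by the Noise

Here, we show that fresh noise supplies information in every parameter direction, at a rate proportional to the length of the recording.

**Lemma 3.** *There are $\delta\in(0,1]$ and $c_1>0$ with the following property, for all sufficiently small $c_0$ and large $T_0$. Let $T/4\le s<t\le T$ with $\delta/2\le t-s\le\delta$, and let $\theta\in\Theta$ be $\mathcal F_s$-measurable. With probability at least $1-Ce^{-cT}$, at time $t$,*

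$$n\,r_\theta^{\mathsf T}[v]K[v]\,r_\theta\ge c_1T|v|^2\qquad\text{for all }v\in\mathbb R^p. \tag{C4}$$

*Proof.* We use Gaussian concentration [15] in the following form. A real functional of Brownian motion that is $a$-Lipschitz under Cameron–Martin shifts has variance at most $a^2$. It deviates from its mean by more than $z$ with probability at most $2e^{-z^2/(2a^2)}$.

*Step 1: response to fresh noise.* For now let $s\ge0$ and $t=s+\rho\le T$ with $0<\rho\le1$. Condition on $J$ and $\mathcal F_s$, and suppose that $\|J\|\le C$ and $|x_s|\le C\sqrt N$. By Lemma 1, this excludes probability at most $Ce^{-cN}$. Expectations in this proof are conditional. Put

$$\zeta=\sqrt N\,r_\theta(t)=R_\theta(t)\,\phi(x_t).$$

Let $\mathcal D$ be the Malliavin derivative with respect to the noise at a time $s'\in[s,t]$. By Eq. (C1), the linearized equation gives $\mathcal Dx_{t'}=\Sigma+O(\rho)$ for $s'\le t'\le t$. Here $O(\rho)$ denotes a matrix whose operator norm is surely at most $C\rho$.

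For the derivative $\mathcal D_w$ in a unit direction $w\in\mathbb R^N$, it follows that $\|\mathcal D_wA_t\|\le C\rho/\sqrt N$. Furthermore,

$$\mathcal D_w\zeta=R_\theta(t)\big(\operatorname{diag}\phi'(x_t)\,\mathcal D_wx_t-(\mathcal D_wA_t)[\theta]\zeta\big).$$

Since $|\zeta|\le C\sqrt N$ and $R_\theta(t)=R_\theta(s)+O(\rho)$,

$$\mathcal D\zeta=R_\theta(s)\operatorname{diag}\phi'(x_t)\,\Sigma+O(\rho).$$

In particular, $\zeta$ is $C$-Lipschitz under Cameron–Martin shifts. Gaussian integration by parts gives $\mathbb E[\zeta(W_t-W_s)^{\mathsf T}]=\int_s^t\mathbb E\,\mathcal D\zeta\,ds'=\rho L$, where

$$L=R_\theta(s)\Delta+O(\rho),\qquad\Delta=\operatorname{diag}\big(\mathbb E\phi'(x_t)\big)\,\Sigma.$$

Projection onto linear functions of $W_t-W_s$, together with the variance bound above, yields

$$\rho\,LL^{\mathsf T}\preceq\operatorname{Cov}\zeta\preceq CI. \tag{C5}$$

By Eq. (C1), $\mathbb E|x_t|^2\le CN$. For any $\varepsilon>0$, all but $\varepsilon N$ indices thus satisfy $\mathbb Ex_j(t)^2\le C/\varepsilon$. As $\phi'$ is continuous and positive,

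$$\Delta_{jj}\ge c(\varepsilon)>0\quad\text{for all but }\varepsilon N\text{ indices }j. \tag{C6}$$

*Step 2: every population contributes to $K$.* Take $\theta=\theta_0$, and let $\Pi_\beta$ be the coordinate projection onto population $\beta$. Use Eq. (C6) with $\varepsilon=\gamma/2$, together with $R=I-K[\theta_0]$ and $\|K\|_F^2\le CT$. This gives

$$\|\Pi_\beta L\|_F\ge c\sqrt N-C\sqrt T-C\rho\sqrt N.$$

For a small fixed $\rho$ and small $c_0$, Eq. (C5) yields $\mathbb E|\Pi_\beta\zeta|^2\ge cN$. By concentration, $|\Pi_\beta r(t)|\ge c$ with probability at least $1-Ce^{-cN}$, for each $t\in[1,T]$.

Apply time averaging on $[T/8,T/4]$, and then Eqs. (A1) and (A3). On an $\mathcal F_{T/4}$-measurable event of probability at least $1-Ce^{-cN}$,

$$\operatorname{tr}\big(\Pi_\beta K_\theta(s)\big)\ge cT\qquad\text{for all }\beta,\ \theta\in\Theta,\ s\ge T/4. \tag{C7}$$

*Step 3: one direction.* Now let $s\ge T/4$, let $\theta$ be as in the lemma, and assume Eq. (C7). In this step $A$, $K_\theta$ and $R_\theta$ are evaluated at time $s$. For $|v|=1$ put $Q_v=K_\theta^{1/2}[v]$. Then $\|Q_v\|\le C$ and $cT\le\|Q_v\|_F^2\le T$.

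The matrix $[\theta]^{1/2}A[\theta]^{1/2}$ has at most $CT/z$ eigenvalues above $z$. Discarding their eigenspaces in Eq. (A2) gives

$$\|Q_vR_\theta\|_F^2\ge c\,(1+z)^{-2}\big(cT-CT/z\big).$$

For a large constant $z$, this is at least a constant times $T$.

Since $R_\theta=I-K_\theta[\theta]$ and $[v]$ is diagonal, column $j$ of $Q_vR_\theta$ has squared norm at most $C(K_\theta)_{jj}\le CT/N$. Deleting $\varepsilon N$ columns therefore removes at most $C\varepsilon T$ from the squared Frobenius norm. With $\varepsilon$ small, Eq. (C6) yields $\|Q_vR_\theta\Delta\|_F\ge c\sqrt T$, and so

$$\|Q_vL\|_F\ge(c-C\rho)\sqrt T.$$

Fix $\delta$ small. For $\delta/2\le\rho\le\delta$, Eq. (C5) gives

$$cT\le\operatorname{tr}\operatorname{Cov}(Q_v\zeta)\le CT.$$

*Step 4: all directions.* The means $\mathbb E\,Q_v\zeta$ span a space of dimension at most $p$. Let $\Pi$ project onto its orthogonal complement. This lowers the trace of the covariance by at most $Cp$. Hence $cT\le\mathbb E|\Pi Q_v\zeta|^2\le CT$ for $T\ge T_0$.

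By concentration, each unit vector $v$ satisfies $c\sqrt T\le|\Pi Q_v\zeta|\le C\sqrt T$ with probability at least $1-Ce^{-cT}$. Take a union bound over a sufficiently fine net, of constant size, of the unit sphere in $\mathbb R^p$. The upper bounds control the norm of the linear map $v\mapsto\Pi Q_v\zeta$. The lower bounds then extend to the whole sphere.

Finally, $|Q_v\zeta|\ge|\Pi Q_v\zeta|$, $K(t)\succeq cK_\theta(s)$ and $n\ge\gamma N$. This proves Eq. (C4). ∎

### D. Inference

The constants are chosen in the following order: $\delta,c_1$ from Lemma 3, then $c_2$ and $\eta$, then $c_0$, and last $T_0$.

#### 1. Maximum Likelihood

Here, we bound the error of $\hat\theta_t$ in the metric $G_t$.

**Lemma 4.** *For small enough $\eta$, there is an event of probability at least $1-CT^{-2}$ on which Eq. (C2) holds and, for all $t\in[T/2,T]$,*

$$G_t\succeq cT^2I,\qquad G_t(\hat\theta_t-\theta_0)\le C\ln N. \tag{D1}$$

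*Proof.* By Eq. (A1), $\dot G_t(v)=2n\,r^{\mathsf T}[v]K[v]r\ge0$. Apply Lemma 3 with $\theta=\theta_0$ and $s=t-\delta$. Time averaging on $[3T/8,T/2]$ gives the first bound with probability at least $1-Ce^{-cT}$. We work on this event and that of Lemma 2.

Let $v=\theta-\theta_0$, $B=[v]$ and $\psi(y)=\ln(1+y)-y/(1+y)$. Substituting $Z^{\mathsf T}Z=nK+M$ in Eq. (A6) and using Eq. (A4) gives

$$2\big(\ell_t(\theta)-\ell_t(\theta_0)\big)=\operatorname{tr}(MB)-n\operatorname{tr}\psi(\Xi)-\operatorname{tr}(MBK_\theta B).$$

On the spectrum of $\Xi$ we have $\psi(y)\ge cy^2$, so $n\operatorname{tr}\psi(\Xi)\ge cG_t(v)$. Since $BK_\theta B\succeq0$, Eq. (C2) implies

$$|\operatorname{tr}(MBK_\theta B)|\le C\eta\big(G_t(v)+T^2|v|^2\big)\le C\eta\,G_t(v).$$

For small $\eta$, uniformly in $\theta\in\Theta$ and $t\in[T/2,T]$,

$$\ell_t(\theta)-\ell_t(\theta_0)\le S_t\cdot v-cG_t(v),\qquad S_t\cdot v:=\tfrac12\operatorname{tr}(M[v])=\int_0^t(Z[v]r)\cdot d\hat W. \tag{D2}$$

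By Eq. (C2), the quadratic variation of $S$ satisfies

$$v^{\mathsf T}\langle S\rangle_tv\le G_t(v)+CT^2|v|^2\le CG_t(v)\le CN^2|v|^2.$$

We now use the method of mixtures [16]. Averaging $\exp(v\cdot S-\frac12v^{\mathsf T}\langle S\rangle v)$ over a standard Gaussian $v$ produces the nonnegative supermartingale

$$\det(I+\langle S\rangle)^{-1/2}\exp\Big(\tfrac12S^{\mathsf T}(I+\langle S\rangle)^{-1}S\Big).$$

It starts at $1$, so it stays below $N^2$ with probability at least $1-N^{-2}$. Then $(S_t\cdot v)^2\le CG_t(v)\ln N$ for all $v$ and all $t\in[T/2,T]$.

At $\theta=\hat\theta_t$ the left side of Eq. (D2) is nonnegative. This gives the second bound in Eq. (D1). ∎

As $\Theta$ is bounded, Lemma 4 implies $\mathbb E|\hat\theta_T-\theta_0|^2\le CT^{-2}\ln N$.

#### 2. Removal of the Logarithm

Here, we prove Theorem 2. Put $B=[\vartheta-\theta_0]$ and $X^+=(X^{\mathsf T}X)^{-1}X^{\mathsf T}$. By Eq. (A5), the estimator (8) satisfies

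$$\tilde\theta-\theta_0=\frac1{|\mathcal A|}\Big(\int_{\mathcal A}X^+d\hat W-\int_{\mathcal A}X^+e_t\,dt\Big),\qquad e_t=ZBK_\vartheta Br_\vartheta. \tag{D3}$$

*Noise term.* The set $\mathcal A$ is predictable, and $\|X^+\|^2\le1/(c_2T)$ on it. Itô's isometry gives

$$\mathbb E\Big|\int_{\mathcal A}X^+d\hat W\Big|^2\le\frac p{2c_2}. \tag{D4}$$

The remaining estimates are made on the event of Lemma 4.

*Size of $\mathcal A$.* The second halves of the complete windows have total length at least $T/5$. Apply Lemma 3 with $s=s_k$ and $\theta=\hat\theta_{s_k}$. By time averaging, outside an event of probability $Ce^{-cT}$, Eq. (C4) holds with $\theta=\vartheta$ on a set of times of measure at least $T/10$.

At such a time, write $X_tv=Zy$ with $y=(I-BK_\vartheta)[v]r_\vartheta$, so that $|y|\le C|v|$. By Eq. (A4),

$$(I-K_\vartheta B)K(I-BK_\vartheta)=K^{1/2}(I+\Xi)^{-2}K^{1/2}\succeq cK.$$

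Equations (C2) and (C4) therefore give

$$|X_tv|^2\ge\tfrac n2\,y^{\mathsf T}Ky-\eta T|y|^2\ge(cc_1-C\eta)\,T|v|^2.$$

Set $c_2=cc_1/2$ and take $\eta$ small. The first condition in Eq. (7) then holds at all these times.

For the second condition we count determinant increases, as in Ref. [16]. The matrix $G_t^*$ is nondecreasing, and $cT^2I\preceq G_t^*\preceq CN^2I$ on $[T/2,T]$. In every window where the condition fails, $\det G^*$ grows by a factor of at least $N^{1/8}$. There are thus at most $C$ such windows. For large $T_0$,

$$|\mathcal A|\ge T/10-C\ge T/20. \tag{D5}$$

*Remainder.* Let $v=\vartheta-\theta_0$. For $t\in\mathcal A$, Eqs. (7) and (D1) give

$$|v|^2\le CT^{-2}\ln N,\qquad G_t(v)\le CN^{1/8}\ln N\le CN^{1/6}. \tag{D6}$$

Put $m_t=|K_\vartheta^{1/2}Br_\vartheta|^2$. By Eq. (C2),

$$|e_t|^2\le\big(2n\operatorname{tr}(BKBK_\vartheta)+CT|v|^2\big)\,m_t\le CG_t(v)\,m_t\le CN^{1/6}m_t.$$

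We bound $\int_{\mathcal A}m_t\,dt$ in two ways. First, $m_t\le C|v|^2$, so the integral is at most $CT^{-1}\ln N$.

Second, $\vartheta$ is constant within a window, and there

$$2n\,m_t=\frac d{dt}\,n\operatorname{tr}(BK_\vartheta BK_\vartheta).$$

Integrate up to the supremum of the times of $\mathcal A$ in that window. By Eq. (D6) and continuity, the window contributes at most $CN^{-5/6}$. Summing over windows bounds the integral by $CTN^{-5/6}$.

The geometric mean of the two bounds is $CN^{-5/12}\sqrt{\ln N}$. Hence

$$\int_{\mathcal A}|e_t|^2dt\le CN^{-1/4}\sqrt{\ln N}\le C.$$

The Cauchy–Schwarz inequality now gives

$$\Big|\int_{\mathcal A}X^+e_t\,dt\Big|\le(c_2T)^{-1/2}\,T^{1/2}\,C\le C. \tag{D7}$$

*Conclusion.* Equations (D5) and (D7) hold outside an event of probability $CT^{-2}$. Projection onto the bounded box $\Theta$ does not increase the error. Together with Eqs. (D3) and (D4), this bounds the mean squared error by $CT^{-2}$. Rescaling $\theta$ to $g_{\alpha\beta}^2$ and summing over the $p$ rows proves Eq. (6). ∎
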